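# Estimating Unobserved Lost Sales from Sparse Data: The Optimal Rate Depends on the Arithmetic of the Prices

Claude

*Autonomous unpublished manuscript*

Subramanian and Harsha (2021) showed that market size and lost sales can be recovered from sales alone as the arrivals in each time bin tend to infinity. We determine what any estimator can achieve, in a basic case of their model, when arrivals per bin stay bounded and the number of items $n$ grows. Each item has its own bounded binary logit coefficients and is observed in one bin at each of three prices. Arrivals are Poisson with a common unknown mean, the market size. Let $r$ be the first price gap divided by the price range. The market size is identified for every $r$, but it can be estimated at the minimax rate $n^{-1/2}$ if and only if $r$ is rational. If $r$ has denominator $b$, the asymptotic constant is $b^be^{O(b)}$. For almost every $r$, the minimax error is $n^{-1/2}\exp(\Theta(\sqrt{\log n\log\log n}))$. For a dense $G_\delta$ set of $r$, no estimator attains any polynomial rate in the worst case.

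*Key words:* Discrete choice model, Lost sales, Incidental parameters, Minimax lower bounds, Diophantine approximation

## 1. Introduction

A seller who records only purchases does not know how many customers walked away. A logit demand model offers a way to find out, because the curvature of sales in price reveals the level at which demand saturates. Subramanian and Harsha (2021), henceforth SH, exploit this with a loss-minimization (LM) estimator that imputes a lost share in every time bin. It needs no market share data, and it applies even when the only choice is whether to buy.

Their consistency theorem lets the arrivals in each bin tend to infinity. Their corollary allows many sparse bins, provided that these can be pooled over finitely many feature vectors. They leave open the case of infinitely many feature vectors, as well as asymptotic normality and efficiency. Meanwhile, their large-scale experiments fit thousands of coefficients to single-digit sales rates. We ask how far the guarantees can be extended to data with many coefficients and few sales per coefficient.

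**Contributions:** We study $n$ items with bounded, item-specific binary logit coefficients, a common three-step price ladder, and a common bounded Poisson arrival rate. The identification assumptions of SH hold for every ladder. Nevertheless, the best attainable accuracy depends on the arithmetic of the gap ratio $r$, as Table 1 shows.

| Gap ratio $r$ | Minimax error for the market size as $n\to\infty$ |
|---|---|
| Rational, with denominator $b$ | $b^be^{O(b)}\,n^{-1/2}$ |
| Any irrational | Of larger order than $n^{-1/2}$ |
| Diophantine (almost every $r$) | $n^{-1/2}\exp(\Theta(\sqrt{\log n\log\log n}))$ |
| At distance $n^{-\kappa}$ from a fixed rational, $0<\kappa<1/2$ | $n^{-\kappa+o(1)}$ |
| In a dense $G_\delta$ set | Tends to zero, but is not $O(n^{-\kappa})$ for any $\kappa>0$ |

**Table 1** Optimal rates under Assumption 1.

The lower bounds hold for every estimator. In particular, they cover LM with any loss function, any knots and any adjustment for zero sales. Irrational ratios arise with ordinary prices when utility is linear in log price, as in the multiplicative model that SH also treat. In that model the ladder 4, 6, 9 permits root-$n$ estimation and the ladder 4, 6, 8 does not.

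### 1.1. Background and related literature

**Unobserved no-purchases:** Talluri and van Ryzin (2004) and Newman et al. (2014) estimate a common arrival rate by likelihood methods. Vulcano et al. (2012) and Abdallah and Vulcano (2021) allow varying arrivals and use an external market share. More recently, Wang et al. (2026) prove identification from unobserved stockouts, Xiong et al. (2026) calibrate an auxiliary predictor of no-purchases, and Bugni et al. (2026) derive identified sets when outside shares are missing. We know of no earlier minimax rates for the market size with item-specific price responses.

**Incidental parameters:** Our model is of the type introduced by Neyman and Scott (1948). Consistency through identifiability of the mixing distribution goes back to Kiefer and Wolfowitz (1956). Chamberlain (2010) showed that root-$n$ estimation in a two-period binary panel requires logistic errors. Bonhomme (2012) constructs moment restrictions that are free of the fixed effects, and Dhaene and Weidner (2023) develop approximate restrictions for models that have no exact ones. Our upper bounds use restrictions of both kinds. What is new is that, within a single logit model, the existence of a restriction is an arithmetic property of the design, and that we obtain matching bounds on the cost of its absence.

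**Tools from other areas:** We use the duality between two-prior lower bounds and separating statistics (Donoho and Liu 1991, Polyanskiy and Wu 2019). Coman and Poletsky (2010) estimate how small a polynomial can be on the curve $(e^w,e^{rw})$, and find a dense $G_\delta$ set of exceptional $r$. Our Lemma 4 adapts their interpolation argument. Diophantine approximation also governs minimax rates in boxcar deconvolution (Johnstone and Raimondo 2004), where it is the rational designs that are bad.

## 2. Demand model with item-specific price responses

Each item $i=1,\dots,n$ is offered alone in three time bins, one at each of three distinct prices. After an affine change of the price covariate, the prices are
$$(p_1,p_2,p_3)=(0,r,1),\qquad 0<r<1.$$
For coefficients $z=(\alpha,\eta)$ and market size $\theta$, the attraction and mean sales in bin $t$ are
$$x_t(z)=e^{\alpha-\eta p_t},\qquad \mu_t(\theta,z)=\theta\,\frac{x_t(z)}{1+x_t(z)}. \tag{2.1}$$

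**Assumption 1.** *The sales $s_{it}$ are independent Poisson variables with means $\mu_t(\theta,z_i)$. The market size lies in $I=[\theta_0,\theta_1]$, where $0<\theta_0<\theta_1$. Each $z_i$ lies in a compact rectangle $B\subset\mathbb R\times(0,\infty)$ with nonempty interior. The sets $I,B$ and the ratio $r$ are known.*

This is the single-purchase-choice model of SH with a constant arrival rate, $3n$ bins and $2n$ choice features. The features are the item indicators and their products with price. The minimax error is
$$\mathcal R_n(r)=\inf_{\hat\theta}\ \sup_{\theta\in I,\ z_1,\dots,z_n\in B}\mathbb E|\hat\theta-\theta|. \tag{2.2}$$

**Notation:** Let $S_\theta=\{\mu(\theta,z):z\in B\}$. Fix $m>0$ such that $\mu_t\ge m$ and $\theta-\mu_t\ge m$ on $S_\theta$ for all $\theta\in I$ and all $r$. We use multi-index notation, and $\|\cdot\|$ is the maximum norm on $\mathbb C^2$ or $\mathbb C^3$. The law of one item's sales is
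$$\Pi_\mu(s)=e^{-\mu_1-\mu_2-\mu_3}\mu^s/s!,\qquad s\in\mathbb Z_{\ge0}^3.$$
Positive constants $c,C$ may change from line to line. They depend only on $I,B$ unless stated otherwise.

Given $\theta$, define the *$\theta$-coordinates* $(\alpha,\eta,\xi)$ of a point $\mu\in(0,\theta)^3$ by
$$\Big(\frac{\mu_t}{\theta-\mu_t}\Big)_{t=1,2,3}=\big(e^\alpha,\ e^{\alpha-r\eta+\xi},\ e^{\alpha-\eta}\big). \tag{2.3}$$
Thus $\xi$ measures how far the imputed log-odds are from being linear in price. It vanishes on $S_\theta$.

**Lemma 1.** *Let $\theta'<\theta$ lie in $I$. On $S_{\theta'}$, the $\theta$-coordinates are bounded by $C$, and*
$$c\,r(1-r)(\theta-\theta')\le\xi\le C(\theta-\theta').$$

*Proof.* The coordinates are bounded because $\mu_t$ and $\theta-\mu_t$ lie in $[m,\theta_1]$. Let $\mu=\mu(\theta',(\alpha',\eta'))$. Put $u=\theta/\theta'-1$, $v(p)=(1+u)e^{-\alpha'+\eta'p}$ and $\psi=\log(u+v)$. Then $\log((\theta-\mu_t)/\mu_t)=\psi(p_t)$, so
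$$\xi=(1-r)\psi(0)+r\psi(1)-\psi(r)=\tfrac12r(1-r)\psi''(p)$$
for some $p\in[0,1]$. Finally, $\psi''=\eta'^2uv/(u+v)^2$ lies between $cu$ and $Cu$. □

The same formula gives $\xi\ne0$ for every incorrect market size that exceeds the mean sales. The mean sales of a single item therefore determine $\theta$, and Assumptions 1 and 2 of SH hold for every $r$.

## 3. Estimation of the market size for a fixed price ladder

### 3.1. Estimation method

We match an average statistic across items and impute nothing for individual bins. Let $\varphi$ map sales triples into a Hilbert space, with mean squared norm at most $V$ under the model. Define
$$\bar\varphi=\frac1n\sum_{i=1}^n\varphi(s_i),\qquad \mathcal M_\theta=\operatorname{conv}\{\mathbb E_\mu\varphi:\mu\in S_\theta\},$$
and let $\hat\theta$ minimize $\operatorname{dist}(\bar\varphi,\mathcal M_\theta)$ over $I$. At the true $\theta$ we have $\mathbb E\bar\varphi\in\mathcal M_\theta$. The triangle inequality and independence give
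$$\mathbb E\operatorname{dist}(\mathcal M_{\hat\theta},\mathcal M_\theta)\le2\,\mathbb E\operatorname{dist}(\bar\varphi,\mathcal M_\theta)\le2\sqrt{V/n}. \tag{3.1}$$
We use two choices of $\varphi$.

1. *Factorial moments.* For $r=a/b$, take the statistics $\prod_t s_t(s_t-1)\cdots(s_t-j_t+1)$ with $|j|\le2b$. Their means are $\mu^j$.
2. *Frequencies.* For general $r$, take $\varphi(s)$ to be the unit vector at $s$ in $\ell^2(\mathbb Z_{\ge0}^3)$. Then $V=1$, and $\mathcal M_\theta$ consists of Poisson mixtures.

For $r=a/b$ in lowest terms, the condition $\xi=0$ is polynomial in the mean sales. Indeed,
$$\begin{aligned}P_\theta(\mu)&:=\mu_2^b(\theta-\mu_1)^{b-a}(\theta-\mu_3)^a-(\theta-\mu_2)^b\mu_1^{b-a}\mu_3^a\\&\phantom{:}=(\theta-\mu_2)^b\mu_1^{b-a}\mu_3^a\,(e^{b\xi}-1).\end{aligned} \tag{3.2}$$
For equally spaced prices, $P_\theta=0$ is the classical three-point formula for the saturation level of a logistic curve. It yields the unbiased estimating equation
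$$\theta\sum_i\big[s_{i2}(s_{i2}-1)-s_{i1}s_{i3}\big]=\sum_i\big[s_{i2}(s_{i2}-1)(s_{i1}+s_{i3})-2s_{i1}s_{i2}s_{i3}\big].$$

### 3.2. Optimal rates of convergence

Call $r$ *Diophantine* if there are $c,\nu>0$ such that $\operatorname{dist}(jr,\mathbb Z)\ge cj^{-\nu}$ for all integers $j\ge1$. Almost every real number is Diophantine, as is every irrational algebraic number. For large $y$, write
$$L(y)=\sqrt{\log y\,\log\log y}.$$

**Theorem 1.** *Under Assumption 1:*

1. *If $r=a/b$ in lowest terms, then, with $c,C$ depending only on $I,B$,*
$$(cb)^b\le\liminf_{n\to\infty}\sqrt n\,\mathcal R_n(r)\le\sup_n\sqrt n\,\mathcal R_n(r)\le(Cb)^b.$$
2. *If $r$ is irrational, then $\mathcal R_n(r)\to0$ and $\sqrt n\,\mathcal R_n(r)\to\infty$.*
3. *If $r$ is Diophantine, then for all large $n$, with $c,C$ depending on $I,B,r$,*
$$n^{-1/2}e^{cL(n)}\le\mathcal R_n(r)\le n^{-1/2}e^{CL(n)}.$$

*The estimators of Section 3.1 attain the upper bounds.*

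Appendix A.2 contains the proof. An accurate estimator yields a statistic whose mean $H(\mu)$ is nearly constant on $S_\theta$ but changes when $\theta$ changes. Under Poisson sampling, $H$ is an entire function. It must therefore be nearly constant on the complex continuation of $S_\theta$, which has one sheet for each branch of $x_2=x_1^{1-r}x_3^r$.

A rational ratio gives $b$ sheets, and cancelling the item effects on all of them costs a factor $b^be^{O(b)}$. An irrational ratio gives infinitely many sheets, and exact cancellation forces $H$ to be constant. Part 3 measures the cost of approximate cancellation.

### 3.3. Model extensions

1. *Aggregate lost share.* The overall lost share is $1-\bar\mu/\theta$, where $\bar\mu$ is the average mean sales per bin. Average sales estimate $\bar\mu$ with error $O(n^{-1/2})$, and both $\bar\mu$ and $\theta$ lie in $[m,\theta_1]$. After clipping to the known ranges, an estimator of either the lost share or the market size therefore gives an estimator of the other. The error changes by at most a constant factor and an additive $O(n^{-1/2})$. Hence the root-$n$ dichotomy, part 3 and Corollary 1 below also hold for the lost share.

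2. *Multiplicative attraction.* If the covariate is log price and the prices are $\pi_1<\pi_2<\pi_3$, then $r=\log(\pi_2/\pi_1)/\log(\pi_3/\pi_1)$. For fixed positive rationals $u,v$ there is a $\nu$ such that every nonzero $j\log u-k\log v$ with $j,k\in\mathbb Z$ has modulus at least $\max(2,|j|,|k|)^{-\nu}$ (Baker 1975, Theorem 3.1). Every ladder of rational prices therefore falls under part 1 or part 3. The ladder 4, 6, 9 has $r=1/2$, while 4, 6, 8 has $r=\log_23-1$.

## 4. Estimation when the gap ratio is close to a rational

Suppose that the ladder misses a rational ratio by a small amount $\delta$. Ignoring the discrepancy adds an error of order at most $|\delta|$. Since $\delta$ is known, one might expect to remove this error and recover a nearly parametric rate. When $\delta$ is polynomially small in $n$, no estimator can gain even a small power of $n$.

**Theorem 2.** *Under Assumption 1, fix a rational $r_0\in(0,1)$, $\kappa\in(0,1/2)$ and $\tau\in(0,1)$. For all large $n$, and all $r$ with $n^{-1/2}\le|r-r_0|\le n^{-\kappa}$,*
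$$n^{-\tau}|r-r_0|\le\mathcal R_n(r)\le C|r-r_0|,$$
*where $C$ depends only on $I,B,r_0$.*

Here, several sheets of the continued surface pass within $O(|\delta|)$ of one another. A function that is small on all of them is also nearly flat in the direction that reveals $\theta$.

**Corollary 1.** *Under Assumption 1, there is a dense $G_\delta$ subset of $(0,1)$ on which*
$$\limsup_{n\to\infty}n^\kappa\,\mathcal R_n(r)=\infty\qquad\text{for every }\kappa>0.$$

Both results are proved in Appendix A.3.

### 4.1. Takeaways and limitations

With bounded arrivals and a growing number of coefficients, the identification assumptions of SH cannot guarantee a polynomial worst-case rate, whatever the estimator. In our model, a seller who can choose the ladder obtains the parametric rate by spacing the price covariate equally.

These results do not conflict with the theorem of SH, and they do not address a fixed number of coefficients. They are asymptotic and worst-case over the items. We have not matched the constants $c$ and $C$ in Theorem 1, and we make no claim about the running time of the frequency estimator.

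## Appendix A: Proofs of the theorems

### A.1. Preliminary lemmas

Let $\mathcal H$ be the class of entire functions on $\mathbb C^3$ with $|H(\mu)|\le Ae^{A\|\mu\|^2}$, where the constant $A$ is fixed in Lemma 2. Let $H_\ell$ be the homogeneous Taylor term of degree $\ell\ge1$. Cauchy's estimate for $w\mapsto H(w\mu)$ on $|w|=\sqrt\ell/R$ gives
$$|H_\ell(\mu)|\le A\big(e^AR/\sqrt\ell\big)^\ell\qquad\text{for }\|\mu\|\le R. \tag{A.1}$$

**Lemma 2.** *There are $A,c_0>0$, depending only on $I,B$, with the following property. If $0<\Delta\le\theta_1-\theta_0$ and $\mathcal R_n(r)<\Delta/4$, then there is an $H\in\mathcal H$ such that*
$$\rho:=\max_{z\in B}\big|H(\mu(\theta_0+\Delta,z))-H(\mu(\theta_0,z))\big|\ge c_0n^{-1/2}$$
*and $|H|\le\rho$ on $S_{\theta_0}$.*

*Proof.* Use the Hilbert norm $\|Q\|_*^2=\sum_s|Q(s)|^2s!\,m^{-|s|}$. Summing the exponential series shows that, for complex $\mu$,
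$$\|\Pi_\mu\|_*\le\exp\big(3\|\mu\|+3\|\mu\|^2/(2m)\big). \tag{A.2}$$
Let $Q_0$ and $Q_1$ be finite mixtures of the laws $\Pi_\mu$ over $S_{\theta_0}$ and $S_{\theta_0+\Delta}$, respectively. Since $Q_0(s)\ge e^{-3\theta_1}m^{|s|}/s!$,
$$\chi^2(Q_1,Q_0)\le e^{3\theta_1}\|Q_1-Q_0\|_*^2.$$

Put $c_0^2=e^{-3\theta_1}/2$, and suppose that $\|Q_1-Q_0\|_*\le c_0n^{-1/2}$. The $n$-fold products then have $\chi^2$ divergence at most $e^{1/2}-1<1$, and hence total variation distance at most $1/2$. Draw the $z_i$ independently from either mixing distribution. The two Bayes risks of any estimator sum to at least $\Delta/2$, which contradicts $\mathcal R_n(r)<\Delta/4$.

The two convex sets of mixtures are therefore at distance at least $c_0n^{-1/2}$. Some real linear functional $\Lambda$ of norm one satisfies $\Lambda Q_1-\Lambda Q_0\ge c_0n^{-1/2}$ for all $Q_0,Q_1$. Extend it complex-linearly, and put
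$$H(\mu)=\Lambda\Pi_\mu-\max_{\mu'\in S_{\theta_0}}\Lambda\Pi_{\mu'}.$$
By (A.2) and the Cauchy–Schwarz inequality, $H\in\mathcal H$ for a suitable $A$. Also $H\le0$ on $S_{\theta_0}$ and $H\ge c_0n^{-1/2}$ on $S_{\theta_0+\Delta}$. Both conclusions follow. □

Define
$$\omega(\epsilon)=\sup\big\{|H(\mu)|:\ H\in\mathcal H,\ |H|\le\epsilon\text{ on }S_{\theta_0},\ \|\mu\|\le\theta_1+1\big\}$$
and $A_1=Ae^{A(\theta_1+1)^2}$. In Lemma 2, Cauchy's estimate in $\theta$ gives $\rho\le\Delta\sup_{\|\mu\|\le\theta_1+1}|H|$. This yields first $\rho\le A_1\Delta$ and then $\rho\le\Delta\,\omega(A_1\Delta)$. Consequently,
$$\Delta\,\omega(A_1\Delta)<c_0n^{-1/2}\quad\Longrightarrow\quad\mathcal R_n(r)\ge\Delta/4. \tag{A.3}$$
By Montel's theorem, $\mathcal H$ is compact under locally uniform convergence, so $\omega(\epsilon)\to\omega(0)$ as $\epsilon\downarrow0$. Taking $\Delta$ to be a constant multiple of $n^{-1/2}$ in (A.3) gives
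$$\liminf_{n\to\infty}\sqrt n\,\mathcal R_n(r)\ge\frac{c_0}{4\,\omega(0)}, \tag{A.4}$$
where $1/0=\infty$.

The next lemma carries smallness from real coefficients to complex ones. Let
$$E_R=\{z\in\mathbb C^2:\ \|z\|\le R,\ |1+x_t(z)|\ge1/R\text{ for }t=1,2,3\}.$$

**Lemma 3.** *Fix $R\ge1$ and $\tau\in(0,1)$. If $H\in\mathcal H$ and $|H|\le\epsilon$ on $S_{\theta_0}$, then*
$$|H(\mu(\theta_0,z))|\le C\epsilon^{1-\tau}\qquad\text{for }z\in E_R.$$
*Here $C$ depends on $I,B,R,\tau$, but not on $r$.*

*Proof.* Enlarge $R$ so that $B\subset E_R$. On $E_R$ we have $\|\mu(\theta_0,z)\|\le\theta_0(1+R)$, so $H$ is uniformly bounded there. It suffices to treat small $\epsilon>0$, and the case $\epsilon=0$ follows by taking a limit.

By (A.1), there is a degree $D=o(\log(1/\epsilon))$, independent of $H$, whose Taylor polynomial $H_{\le D}$ is within $\epsilon$ of $H$ for $\|\mu\|\le\theta_0(1+R)$. The function
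$$F(z)=H_{\le D}(\mu(\theta_0,z))\prod_t(1+x_t(z))^D$$
is a polynomial in the $x_t(z)$, so it is entire. The Taylor coefficients of $H$ are uniformly bounded. Hence $|F|\le C^D$ on any fixed bidisc, and $|F|\le C^D\epsilon$ on $B$.

For a nondegenerate compact real interval $J$ and $\sigma\in(0,1)$, there is an $R'$ such that every entire function $g$ of one variable satisfies
$$\max_{|w|\le R}|g|\le\big(\max_J|g|\big)^\sigma\big(\max_{|w|\le R'}|g|\big)^{1-\sigma}.$$
This is Hadamard's three-circles theorem, applied after the Joukowski map that sends the unit circle onto $J$. Apply it to $F$ in $\alpha$ and then in $\eta$, with $\sigma^2=1-\tau/2$. We obtain $|F|\le C^D\epsilon^{1-\tau/2}$ for $\|z\|\le R$. On $E_R$, therefore,
$$|H(\mu(\theta_0,z))|\le\epsilon+(CR^3)^D\epsilon^{1-\tau/2}.$$
Since $(CR^3)^D=\epsilon^{-o(1)}$, the lemma follows. □

The following interpolation bound is adapted from the proof of Theorem 1.1 of Coman and Poletsky (2010).

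**Lemma 4.** *Let $r$ be Diophantine, and consider sums $F(\eta)=\sum_{0\le j,k<d}c_{jk}e^{-(jr+k)\eta}$. Any prescribed values of $F^{(h)}(0)$, $0\le h<d^2$, are attained by a unique choice of coefficients, which are real if the values are real. If $R\ge d$ and $|F^{(h)}(0)|\le\epsilon R^h$ for these $h$, then*
$$\sum_{j,k}|c_{jk}|\le\epsilon\,(CR/d)^{d^2},$$
*where $C$ depends only on $r$.*

*Proof.* The nodes $y=jr+k$ are distinct and lie in $[0,2d]$. The first claim is the invertibility of a Vandermonde matrix. The coefficient at the node $y$ is
$$\Big[\prod_{y'\ne y}\frac{-\partial_\eta-y'}{y-y'}\Big]F(0).$$
The numerator has modulus at most $\epsilon(3R)^{d^2}$.

To bound the denominator, fix $j'$. The $d$ differences $y-j'r-k'$ form a progression with step one. Remove one of least modulus. The remaining moduli, in increasing order, are at least $1/2,2/2,\dots,(d-1)/2$. If $j'=j$, the removed factor is the omitted zero. Otherwise its modulus is at least $cd^{-\nu}$. The denominator therefore has modulus at least
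$$\big((d-1)!/2^{d-1}\big)^d\,(cd^{-\nu})^{d-1}\ge(d/C)^{d^2}.$$
Summing over the $d^2$ nodes completes the proof. □

The last lemma constructs an approximate substitute for the polynomial (3.2).

**Lemma 5.** *Let $r$ be Diophantine and $J$ a bounded real interval. For every large integer $K$ there is a sum with real coefficients,*
$$f(\eta,\xi)=\sum_{|j|+|k|\le15K}c_{jk}e^{j\xi-(jr+k)\eta},\qquad\sum|c_{jk}|\le K^{CK},$$
*such that $|f(\eta,0)|\le K^{-cK^2}$ and $\partial_\xi f(\eta,0)\ge1/2$ for all $\eta\in J$. The constants depend on $r,J$.*

*Proof.* We first cancel the nearby sheets. Put $\zeta=e^{2\pi\mathrm ir}$ and
$$W(w)=(w-1)\prod_{h=1}^K\Big(\frac{(w-\zeta^h)(w-\zeta^{-h})}{|1-\zeta^h|^2}\Big)^2=\sum_{j=0}^{4K+1}a_jw^j.$$
This real polynomial has $W(1)=0$, $W'(1)=1$, and double zeros at $\zeta^h$ for $0<|h|\le K$. The Diophantine condition gives $\sum|a_j|\le K^{CK}$.

Let $\phi$ be the standard normal density. Poisson summation in $k$ gives
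$$\sum_j\sum_{k\in\mathbb Z}a_j\phi(jr+k)e^{j\xi-(jr+k)\eta}=\sum_{h\in\mathbb Z}W(e^\xi\zeta^h)\,e^{(\eta+2\pi\mathrm ih)^2/2}. \tag{A.5}$$
Take $\xi=0$ and complex $\eta$ with $|\eta|\le K$. On the right, the terms with $|h|\le K$ vanish, and their $\xi$-derivatives sum to $e^{\eta^2/2}$. For $|h|>K$, the exponential has modulus at most $e^{-12h^2}$. On the left, a term with $y=|jr+k|>6K$ satisfies $\phi(y)e^{Ky}\le e^{-y^2/3}$.

Let $f_0$ be the left side of (A.5) restricted to $|jr+k|\le6K$. Its indices satisfy $|j|+|k|\le14K+2\le15K$. Both tails above, and their $\xi$-derivatives, are at most $K^{CK}e^{-12K^2}$. For large $K$ and $|\eta|\le K$, therefore,
$$|f_0(\eta,0)|\le e^{-K^2},\qquad|\partial_\xi f_0(\eta,0)-e^{\eta^2/2}|\le e^{-K^2}. \tag{A.6}$$

We next make a small correction that gains a factor $\log K$ in the exponent. Let $d=\lfloor\sigma K\rfloor$ for a small constant $\sigma\le1/8$. For $h<d^2$, Cauchy's estimate gives
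$$|\partial_\eta^hf_0(0,0)|\le e^{-K^2}h!\,K^{-h}\le e^{-K^2}d^h.$$
Apply Lemma 4 with $R=d$. It gives a real sum $f_1=\sum_{0\le j,k<d}c'_{jk}e^{j\xi-(jr+k)\eta}$ that matches these $d^2$ derivatives. If $\sigma$ is small enough, then
$$\sum|c'_{jk}|\le e^{-K^2}C^{d^2}\le e^{-K^2/2}.$$
At $\xi=0$ and $|\eta|\le K$, both $|f_1|$ and $|\partial_\xi f_1|$ are at most $de^{-K^2/2+2dK}\le de^{-K^2/4}$.

Set $f=f_0-f_1$. The derivative bound for real $\eta\in J$ follows from (A.6). The function $f(\cdot,0)$ is bounded by one on $|\eta|\le K$ and vanishes to order $d^2$ at zero. The Schwarz lemma gives $|f(\eta,0)|\le(|\eta|/K)^{d^2}\le K^{-cK^2}$ on $J$. □

### A.2. Proof of Theorem 1

**Proof of part 1, upper bound:** Use the factorial-moment estimator. For a Poisson variable with mean $u\le\theta_1$, the $k$th falling factorial has second moment
$$\sum_{h=0}^k\binom kh^2h!\,u^{2k-h}\le C^kk!.$$
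Thus we may take $V=(Cb)^{2b}$.

Let $\theta'<\theta$. The polynomial $P_\theta$ vanishes on $S_\theta$. By (3.2), Lemma 1 and $br(1-r)\ge1/2$, it is at least $m^{2b}b\xi\ge c^b(\theta-\theta')$ on $S_{\theta'}$. It has degree at most $2b$, and its coefficient vector has Euclidean norm at most $C^b$. Hence
$$\operatorname{dist}(\mathcal M_\theta,\mathcal M_{\theta'})\ge c^b|\theta-\theta'|. \tag{A.7}$$
Together with (3.1), this gives $\mathcal R_n(r)\le(Cb)^bn^{-1/2}$.

**Proof of part 1, lower bound:** By (A.4), it suffices to show that $\omega(0)\le(C/b)^b$. Let $H\in\mathcal H$ vanish on $S_{\theta_0}$, and write $P=P_{\theta_0}$. By Lemma 3, $H(\mu(\theta_0,z))=0$ for every complex $z$ at which $\mu(\theta_0,z)$ is defined.

We claim that $H/P$ is entire. Off the six planes $\mu_t\in\{0,\theta_0\}$, use the coordinates $x_t=\mu_t/(\theta_0-\mu_t)$. There $P$ is a nonvanishing multiple of $x_2^b/(x_1^{b-a}x_3^a)-1$, whose gradient is nonzero.

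Every zero of $P$ in this region has the form $x=x(z)$. To see this, choose $\alpha,\eta$ to match $x_1$ and $x_3$. Then $x_2$ is matched up to a $b$th root of unity. Since $\gcd(a,b)=1$, shifting $\eta$ by multiples of $2\pi\mathrm i$ produces every such root.

Thus $H/P$ is holomorphic away from the intersection of $\{P=0\}$ with the six planes. The polynomial $P$ vanishes identically on none of these planes, so the intersection has codimension at least two. Riemann's second extension theorem proves the claim.

Now fix $\|\mu\|\le\theta_1+1$, and restrict to the line $\mu+w(1,-1,1)$. The identity
$$P=(-1)^b\mu_1^{b-a}\mu_2^b\mu_3^a\Big[\big(1-\tfrac{\theta_0}{\mu_1}\big)^{b-a}\big(1-\tfrac{\theta_0}{\mu_3}\big)^a-\big(1-\tfrac{\theta_0}{\mu_2}\big)^b\Big]$$
shows that the restriction of $P$ has degree $2b-1$ in $w$, with a leading coefficient of modulus $2b\theta_0$. By Jensen's formula, the mean of $\log|P|$ on $|w|=\sqrt b$ is at least $\log(2b\theta_0)+(b-\frac12)\log b$. On the same circle, $\log|H|\le Cb$.

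Since $\log|H/P|$ is subharmonic on the line, $|(H/P)(\mu)|\le C^bb^{-b}$. Finally $|P(\mu)|\le C^b$, so $|H(\mu)|\le(C/b)^b$.

**Proof of part 2:** For the frequency estimator and every $\Delta>0$, we have
$$\inf_{|\theta-\theta'|\ge\Delta}\operatorname{dist}(\mathcal M_\theta,\mathcal M_{\theta'})>0. \tag{A.8}$$
Otherwise, weak compactness would give $\theta\ne\theta'$ and probability measures on $S_\theta$ and $S_{\theta'}$ with the same Poisson mixture. After multiplication by $e^{-\mu_1-\mu_2-\mu_3}$, these compactly supported measures would have equal moments, and so would coincide. But $S_\theta$ and $S_{\theta'}$ are disjoint by Lemma 1. Now (3.1), (A.8) and Markov's inequality give $\mathcal R_n(r)\to0$.

For the lower bound, let $H\in\mathcal H$ satisfy $|H|\le\epsilon$ on $S_{\theta_0}$. On $\|x\|<1$, expand
$$\Phi(x):=H\Big(\Big(\frac{\theta_0x_t}{1+x_t}\Big)_t\Big)=\sum_{j\in\mathbb Z_{\ge0}^3}c_jx^j.$$
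For $\operatorname{Re}\alpha=-2$ and $|\eta|\le1$, we have $\|x(z)\|\le1/e$ and
$$\Phi(x(z))=\sum_{\ell\ge0}e^{\ell\alpha}F_\ell(\eta),\qquad F_\ell(\eta)=\sum_{|j|=\ell}c_je^{-(j_2r+j_3)\eta}.$$
Take Fourier coefficients in $\operatorname{Im}\alpha\in[-\pi,\pi]$. Lemma 3 with $R=4$ and $\tau=1/2$ gives
$$|F_\ell(\eta)|\le Ce^{2\ell}\epsilon^{1/2}\qquad\text{for }|\eta|\le1. \tag{A.9}$$
If $\epsilon=0$, every $F_\ell$ vanishes. Its frequencies are distinct because $r$ is irrational, so every $c_j$ is zero and $H\equiv0$. Thus $\omega(0)=0$, and (A.4) gives $\sqrt n\,\mathcal R_n(r)\to\infty$.

**Proof of part 3, lower bound:** Constants may now depend on $r$. Keep the notation of part 2, take $\epsilon>0$ small, and put
$$d=\Big\lfloor\sigma\sqrt{\log(1/\epsilon)/\log\log(1/\epsilon)}\Big\rfloor$$
for a small constant $\sigma$. By (A.9) and Cauchy's estimate, $|F_\ell^{(h)}(0)|\le Ce^{2d}\epsilon^{1/2}(d^2)^h$ for $\ell<d$ and $h<d^2$. Lemma 4 with $R=d^2$ yields
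$$\sum_{|j|<d}|c_j|\le(Cd)^{d^2}\epsilon^{1/2}\le\epsilon^{1/4}.$$

Substitute $x_t=\mu_t/(\theta_0-\mu_t)$ into $\sum_{|j|<d}c_jx^j$. The resulting function of $\mu$ is bounded by $\epsilon^{1/4}$ on $\|\mu\|\le\theta_0/2$, and it has the same Taylor terms as $H$ in degrees below $d$. Bound these terms by Cauchy's estimate and the remaining terms of $H$ by (A.1). Since $d\log d$ has the order of $L(1/\epsilon)$,
$$\omega(\epsilon)\le C^d\epsilon^{1/4}+(C/\sqrt d)^d\le e^{-cL(1/\epsilon)}.$$
In particular, $\omega(n^{-1/3})\le e^{-2c_1L(n)}$ for some $c_1>0$ and all large $n$. Take $\Delta=n^{-1/2}e^{c_1L(n)}$. For large $n$ we have $A_1\Delta\le n^{-1/3}$, so (A.3) gives $\mathcal R_n(r)\ge\Delta/4$.

**Proof of part 3, upper bound:** Use the frequency estimator. Let $\Delta=\theta-\theta'>0$ be small. Apply Lemma 5, with $J$ containing the range of the coordinate $\eta$ in Lemma 1. Choose the least $K$ for which its bound $K^{-cK^2}$ is at most $\Delta^2$. Then $K\log K=O(L(1/\Delta))$, and so $K^{CK}=\Delta^{-o(1)}$.

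Regard $f(\eta,\xi)$ as a function of $\mu$ through the $\theta$-coordinates. On $S_\theta$ we have $|f|\le\Delta^2$. On $S_{\theta'}$, Lemma 1 gives $c\Delta\le\xi\le C\Delta$. Since $|\partial_\xi^2f|\le K^{CK}$ for $\eta\in J$ and $|\xi|\le1$, Taylor's formula gives
$$f\ge c\Delta/2-\Delta^2-K^{CK}\Delta^2\ge c\Delta/4\qquad\text{on }S_{\theta'}.$$

With $x_t=\mu_t/(\theta-\mu_t)$, we have $e^{j\xi-(jr+k)\eta}=(x_2/x_1)^j(x_3/x_1)^k$. Hence
$$f\cdot\prod_t\big(\mu_t(\theta-\mu_t)\big)^{15K}=\sum_sb_s\mu^s$$
is a polynomial of degree at most $90K$, with $\sum|b_s|\le K^{CK}$. The statistic $g(s)=s!\,b_s$ has $\ell^2$ norm at most $K^{CK}$. Its mean is
$$\mathbb E_\mu g=e^{-\mu_1-\mu_2-\mu_3}\sum_sb_s\mu^s.$$
On both surfaces, this mean equals $f$ times a factor between $C^{-K}$ and $C^K$. For all sufficiently small $\Delta$, therefore,
$$\operatorname{dist}(\mathcal M_\theta,\mathcal M_{\theta'})\ge K^{-CK}\big(C^{-K}c\Delta/4-C^K\Delta^2\big)\ge\Delta e^{-CL(1/\Delta)}.$$

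Larger separations are covered by (A.8). For large $n$ and all $\theta,\theta'\in I$, it follows that
$$|\theta-\theta'|\le n^{-1/2}+e^{CL(n)}\operatorname{dist}(\mathcal M_\theta,\mathcal M_{\theta'}).$$
Set $\theta'=\hat\theta$, take expectations and apply (3.1). □

### A.3. Proof of Theorem 2 and Corollary 1

Write $r_0=a/b$ in lowest terms and $\delta=r-r_0$.

**Proof of the upper bound:** Use the factorial-moment estimator designed for $r_0$. Changing the ratio from $r_0$ to $r$ moves $\mathbb E\bar\varphi$ by at most $C|\delta|$. Thus (3.1) holds with an additional term $C|\delta|$ on the right. By (A.7), $\mathcal R_n(r)\le C(|\delta|+n^{-1/2})\le C|\delta|$.

**Proof of the lower bound:** Constants may depend on $r_0,\kappa,\tau$, but not on $r$ or $n$. Put $K=\lceil1/(2\kappa)\rceil$ and $\Delta=4|\delta|n^{-\tau}$. Suppose that $\mathcal R_n(r)<\Delta/4$, and take $H$ and $\rho$ from Lemma 2.

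Let $\Psi(\alpha,\eta,\xi)$ be $H$ expressed in the $\theta_0$-coordinates (2.3). Let $U$ be the set of points of $\mathbb C^2$ within $1/8$ of $B$. On $U\times\{|\xi|\le1\}$, the three exponentials in (2.3) have positive real part. Hence $\Psi$ is holomorphic there and bounded by $A_1$.

For $k=0,\dots,K-1$, put $\xi_k=2\pi\mathrm i\,bk\delta$. These nodes lie in $|\xi|\le1/2$ for large $n$. Replacing $\eta$ by $\eta-2\pi\mathrm i\,bk$ leaves $x_1$ and $x_3$ unchanged and multiplies $x_2$ by $e^{\xi_k}$. Therefore
$$\Psi(\alpha,\eta,\xi_k)=H\big(\mu(\theta_0,(\alpha,\eta-2\pi\mathrm i\,bk))\big).$$
For $(\alpha,\eta)\in U$, the shifted points lie in $E_R$ for a fixed $R$. Lemma 3 gives $|\Psi(\alpha,\eta,\xi_k)|\le C\rho^{1-\tau}$.

Interpolate in $\xi$ at these $K$ nodes. On $|\xi|\le|\delta|$, the Lagrange basis polynomials are bounded by a constant, as one sees by rescaling by $\delta$. Hermite's remainder formula on the unit circle bounds the interpolation error by $C|\delta|^K$. Thus
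$$|\Psi|\le C\big(\rho^{1-\tau}+|\delta|^K\big)\qquad\text{on }U\times\{|\xi|\le|\delta|\}.$$
By Cauchy's estimate, the first derivatives of $\Psi$ are at most $C(\rho^{1-\tau}+|\delta|^K)/|\delta|$ within distance $|\delta|/2$ of $B\times\{0\}$.

For large $n$, the points $\mu(\theta_0+\Delta,z)$ with $z\in B$ stay in a fixed compact subset of $(0,\theta_0)^3$. Their $\theta_0$-coordinates are therefore within $C\Delta\le|\delta|/2$ of $(z,0)$. The definition of $\rho$ now gives
$$\rho\le Cn^{-\tau}\big(\rho^{1-\tau}+|\delta|^K\big).$$
Since $\rho\ge c_0n^{-1/2}$ and $|\delta|^K\le n^{-1/2}$, the right side is at most $Cn^{-\tau/2}\rho$. This is a contradiction for large $n$. □

**Proof of Corollary 1:** For an integer $k\ge1$, let $O_k$ be the union over $n\ge k$ of the interiors of the sets $\{r:\mathcal R_n(r)\ge n^{-1/k}\}$. Apply Theorem 2 with $\kappa=\tau=1/(3k)$. For each rational $r_0$ and all large $n$, the interval $(r_0+n^{-\kappa}/2,\ r_0+n^{-\kappa})$ lies in $O_k$. Hence $O_k$ is open and dense.

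By Baire's theorem, $\bigcap_kO_k$ is a dense $G_\delta$ set. For each $r$ in it, there are $n_k\ge k$ with $\mathcal R_{n_k}(r)\ge n_k^{-1/k}$. The corollary follows. □
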